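\documentclass[11pt]{llncs}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\top}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\lsose}{\textsc{ls-ose}}
\newcommand{\curve}{\textsc{ls-curve}}
\newcommand{\chol}{\textsc{chol-solve}}

\begin{document}

\title{The Query Exponent of Optimal Subarchitecture Extraction for Least Squares Is $2/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We ask how many gradient evaluations it takes to choose, from a nested family of least squares models, the one with the best trade-off between size, speed and trained error, up to a factor $1-\eps$. Training a grid of candidates takes about $1/\eps$ evaluations, and we show that no deterministic algorithm does better. For randomized algorithms and any fixed condition number above one, the answer is $\eps^{-2/3+o(1)}$. The upper bound is independent of the number of candidates and of their size, and the algorithm estimates the trained errors of all candidates at once. It rests on an estimator for the inverses of all leading principal submatrices of a black-box matrix. The same estimator applies the inverse Cholesky factor of a well-conditioned $d\times d$ matrix to a vector, with relative error $\eta$, using $\eta^{-2}d^{o(1)}$ matrix-vector products. For that task $\Omega(\min\{d,\eta^{-2}\})$ products are necessary, and deterministic algorithms need $\Omega(d)$.
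\end{abstract}

\section{Introduction}

A large network comes with many smaller versions of itself, obtained by keeping fewer of its blocks. The size and speed of each version can be read off from its description, but its error is normally known only after training. \citet{dW} formalized the choice among these versions as \emph{optimal subarchitecture extraction} (OSE), and proposed to rank them by one score, the $W$-coefficient. For networks made of an input layer, a repeated block and an output layer, called $AB^nC$ networks, his algorithm sorts the candidates and trains those that lie on a regular grid. It is presented as a fully polynomial-time approximation scheme for strongly convex losses, and was used to compress BERT \citep{Bort}.

A grid pays for accuracy at a linear rate: halving the tolerance doubles the number of candidates to train. One may hope for more, because the candidates share their weights. A gradient of the largest network, taken at a point that belongs to no training run, can carry information about many candidates at once. We determine how much this is worth for the basic strongly convex loss, least squares.

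\subsection{Summary of Results}

A query returns the loss and the gradient of the largest network at one point. Let $\kappa>1$ bound the condition number of the loss, and let $\Lambda\ge4$ bound the ratio between the worst and the best trained error. We give a randomized algorithm that finds a depth whose $W$-coefficient is within a factor $1-\eps$ of the maximum with
\begin{equation}\label{eq:main}
\eps^{-2/3}\exp\!\big(O(\log(2\kappa)\log^2 Q)\big)\ \text{ queries},\qquad Q=\kappa\log(4\Lambda/\eps).
\end{equation}
This is $\eps^{-2/3-o(1)}$ whenever $\kappa$ and $\log\Lambda$ are polylogarithmic in $1/\eps$. We prove that the exponent is optimal and that randomness is needed to reach it. We also obtain bounds for computing $L^{-1}b$, where $L$ is the Cholesky factor of a matrix accessed only through matrix-vector products. For fixed $\kappa$ and $\Lambda$ the results are as follows.

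\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
Task & Randomized, upper & Randomized, lower & Deterministic, lower\\\hline
Best depth & $\eps^{-2/3}e^{O((\log\log(1/\eps))^2)}$ & $\Omega\big((\eps\log\frac1\eps)^{-2/3}\big)$ & $\Omega(1/\eps)$\\
All trained errors & $\eps^{-2/3}e^{O((\log\log(1/\eps))^2)}$ & $\Omega(\eps^{-2/3})$ & $\Omega(1/\eps)$\\
$L^{-1}b$ to error $\eta$ & $\eta^{-2}e^{O((\log\log d)^2)}$ & $\Omega(\min\{d,\eta^{-2}\})$ & $\Omega(d)$
\end{tabular}
\end{center}

\subsection{Related Work}

The problem touches on model selection, on the computation of solution paths, and on the query complexity of linear algebra.

We take the problem and its objective from \citet{dW}, but use none of the theorems of that paper. Its accuracy parameter is the spacing of the grid, whereas ours is the relative error in the objective. \citet{ABD} study selection from a nested hierarchy under a computational budget, which they divide among separately trained models. Weight sharing \citep{ENAS} and random nested masks \citep{Rippel} are established heuristics for handling many candidates together.

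For convex problems that depend on a real parameter, \citet{GJL} give grids of size $O(1/\eps)$. Grids can be beaten when the solution is a smooth function of the parameter \citep{DGG}, as in ridge regression \citep{WP}. Depth is not such a parameter, since each new block moves the solution in a new direction. For nested least squares we know of no earlier bound below the $\tilde O(1/\eps)$ of a grid.

A gradient of a quadratic is a matrix-vector product. One positive definite system takes $\Theta(\sqrt\kappa\log(1/\eps))$ products, even with randomization \citep{BHSW,DEM}. Krylov methods also apply the symmetric square root efficiently \citep{Pleiss}, but the Cholesky factor is not a spectral function of the matrix, and those methods do not reach it. \citet{SO} recover Cholesky factors from polylogarithmically many products for solution operators of elliptic equations, whose factors are nearly sparse. \citet{Amsel} settle the cost of recovering a prescribed pattern of entries. That cost is linear in the number of entries per row, so it gives no saving for a triangle. We assume only that the matrix is well conditioned, and under this assumption we know of no earlier way to apply $L^{-1}$ with $o(d)$ products.

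Several of our tools are borrowed. Probing with random signs is due to \citet{Hutch} and \citet{BKS}. Computing a main part exactly and sampling the remainder goes back to \citet{Bakh}, and also underlies Hutch++ \citep{MMMW}. The dyadic treatment of triangular truncation is classical \citep{KP}, and chains of shifted preconditioners appear in \citet{LMP}. Our randomized lower bounds hide a signal in a Gaussian matrix, following \citet{SER}. The main new step is a triangular preconditioner that is never formed, can be sampled cheaply, and preserves all the nested problems.

\subsection{Outline}

Section~\ref{sec:problem} defines the problem and gives the lower bounds, whose proofs are completed in Appendix~\ref{app:lower}. Section~\ref{sec:alg} builds the algorithm. Section~\ref{sec:analysis} constructs the preconditioner and proves the query and error bounds. Section~\ref{sec:conclusion} lists what remains open.

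\section{Subarchitecture Extraction for Least Squares}\label{sec:problem}

\subsection{Background}

Consider an $AB^nC$ network in which layer $A$ sets a running prediction to zero, block $i$ adds to it a trainable linear combination of fixed features, and layer $C$ outputs it. The candidate of depth $k\in\{0,\dots,n\}$ keeps the first $k$ blocks. The weights of the largest candidate form a vector $w\in\R^d$, split into $n$ consecutive \emph{groups} of coordinates. Let $P_J$ be the projection onto the groups in a set $J$, and let $P_k=P_{\{1,\dots,k\}}$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\one_j$ for the $j$th standard basis vector. Logarithms are natural unless a base is shown.

After scaling, the mean squared error on the dataset is
\begin{equation}\label{eq:loss}
f(w)=1-2b\T w+w\T Hw,\qquad \kappa^{-1}I\preceq H\preceq I,\qquad \min f\ge 1/\Lambda .
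\end{equation}
Conversely, every such $f$ is a mean squared error, because $\left(\begin{smallmatrix}H&b\\b\T&1\end{smallmatrix}\right)$ is a Gram matrix. The \emph{trained error} at depth $k$ is $e_k=\min\{f(w):w=P_kw\}$, so $1=e_0\ge\dots\ge e_n\ge1/\Lambda$.

For a positive definite $F$, let $R_k(F)$ be the inverse of $P_kFP_k$ on the range of $P_k$, extended by zero. Put $R_k=R_k(H)$. Then $P_k\preceq R_k\preceq\kappa P_k$, and the trained weights at depth $k$ are $w_k=R_kb$. Also $|b|^2\le b\T H^{-1}b\le1$. We call $X$ \emph{lower triangular} if $P_kX=P_kXP_k$ for all $k$.

\begin{lemma}\label{lem:basic}
Let $M=I-H$.
\begin{enumerate}
\item[(i)] If $w=P_kw$, then $f(w)\le e_k+|w-w_k|^2$.
\item[(ii)] If $a\le k\le a'$ and $r=(P_{a'}-P_a)(b-Hw_a)$, then $e_a-e_k=r\T R_kr$.
\item[(iii)] $w_k=\sum_{j\ge0}P_k(MP_k)^jb$, and the terms with $j\ge s$ have total norm at most $\kappa\exp(-s/\kappa)$.
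\item[(iv)] If $X$ is lower triangular and invertible, then $R_k=X\T R_k(XHX\T)X$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), $f(w)-e_k=(w-w_k)\T H(w-w_k)$. For (ii), let $\rho=b-Hw_a$. Minimizing $f(w_a+v)=e_a-2\rho\T v+v\T Hv$ over $v=P_kv$ gives $e_a-e_k=\rho\T R_k\rho$, and $P_k\rho=P_kr$ because $P_a\rho=0$. Part (iii) is the Neumann series, with $\|M\|\le1-1/\kappa$. For (iv), $R_kv$ minimizes $w\T Hw-2v\T w$ on the range of $P_k$. Since $X\T$ maps this range onto itself, we may substitute $w=X\T y$. \qed
\end{proof}

Suppose that every group is one coordinate. Let $H=LL\T$ be the Cholesky factorization and $z=L^{-1}b$. Then $R_k=L^{-\top}P_kL^{-1}$, whence
\begin{equation}\label{eq:chol}
e_{k-1}-e_k=z_k^2,\qquad z_k=\frac{(b-Hw_{k-1})_k}{L_{kk}}=\frac{(R_kb)_k}{\sqrt{(R_k)_{kk}}}.
\end{equation}
Here $L_{kk}^2$ is the $k$th \emph{pivot} $\pi_k(H)=\min\{y\T Hy: y_k=1,\ y_i=0\text{ for }i>k\}$.

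\subsection{The Extraction Problem}

Let $\mathfrak p_k$ and $\mathfrak i_k$ be the parameter size and the inference cost at depth $k$. They are known and nondecreasing. The $W$-coefficient of \citet{dW} is
\[
\W_k=\Big(1-\frac{\mathfrak p_k}{\mathfrak p_n}\Big)\Big(1-\frac{\mathfrak i_k}{\mathfrak i_n}\Big)\frac1{e_k}.
\]
An algorithm knows $\kappa$, $\Lambda$ and the groups. It may query $f(w)$ and $\nabla f(w)$ at adaptively chosen points $w\in\R^d$. The query $w=0$ reveals $b$, so we regard $b$ as known and a query as one product with $H$. Arithmetic is exact, and we count queries in the worst case. A randomized algorithm must succeed with probability at least $2/3$ on every instance.

\begin{definition}
Let $\eps,\eta\in(0,1)$. The problem \lsose{} asks for a depth $k$ with $\W_k\ge(1-\eps)\max_j\W_j$. The problem \curve{} asks for numbers $\hat e_0,\dots,\hat e_n$ with $|\hat e_k-e_k|\le\eps e_k$ for all $k$. The problem \chol, in which $b$ is arbitrary, asks for a vector $\hat z$ with $|\hat z-L^{-1}b|\le\eta|L^{-1}b|$.
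\end{definition}

A solution of \curve{} with accuracy $\eps/2$ solves \lsose: maximize the estimated $W$-coefficient. By Lemma~\ref{lem:basic}(iii), another $O(\kappa\log(2\kappa\Lambda/\eps))$ queries then train the chosen candidate.

\subsection{Complexity of \lsose}

\begin{theorem}\label{thm:lower}
Fix $\kappa>1$ and $\Lambda\ge4$. For small enough $\eps,\eta$ and large enough $d$, the following hold with constants that depend only on $\kappa$.
\begin{enumerate}
\item[(a)] Randomized algorithms for \lsose{} need $\Omega((\eps\log(1/\eps))^{-2/3})$ queries.
\item[(b)] Randomized algorithms need $\Omega(\eps^{-2/3})$ queries for \curve, and $\Omega(\min\{d,\eta^{-2}\})$ for \chol{} in dimension $d$.
\item[(c)] Deterministic algorithms need $\Omega(1/\eps)$ queries for \lsose{} and \curve, and $\Omega(d)$ for \chol{} in dimension $d$.
\end{enumerate}
The hard instances of \lsose{} and \curve{} have $O(1/\eps)$ blocks, each with one weight.
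\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. \qed
\end{proof}

All parts use one family of instances, in which the odd depths encode the pivots of a hidden matrix and the even depths reveal nothing. Fix $\delta\in(0,1/10]$ with $(1+\delta)/(1-\delta)\le\kappa$. Let $\cB$ be the set of symmetric $t\times t$ matrices $B$ with $\|B-I\|\le\delta$. Their pivots satisfy $1-\delta\le\pi_j(B)\le B_{jj}\le1+\delta$.

Let $n=d=4t$ and $\mathfrak p_k=\mathfrak i_k=k$. Then $\W_k=\bar e_k/e_k$, where $\bar e_k=(1-k/n)^2$. For $1\le j\le t$ put
\[
v_j=n-2j+1,\qquad \Delta_j=\frac{4v_j}{n^2},\qquad \phi_j=\frac{2v_j-1}{2v_j+1},
\]
so that $\bar e_{2j-2}-\bar e_{2j}=\Delta_j$ and $\bar e_{2j-2}-\bar e_{2j-1}=\Delta_j/(1+\phi_j)$.

\begin{lemma}\label{lem:family}
Fix $\mu_1,\dots,\mu_t\in[1-\delta,1+\delta]$. There are a vector $b$ and, for each $B\in\cB$, a matrix $H$ satisfying \eqref{eq:loss} with $\Lambda=4$, such that a product with $H$ can be simulated by one product with $B$. For $j\le t$ and $z=L^{-1}b$,
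\begin{equation}\label{eq:odd}
z_{2j-1}=\Big(\frac{\Delta_j}{1+\phi_j\pi_j(B)/\mu_j}\Big)^{1/2},\quad
e_{2j-1}=\bar e_{2j-2}-z_{2j-1}^2,\quad
\frac1{\W_{2j-1}}=1+\chi_j\big(\pi_j(B)-\mu_j\big),
\end{equation}
where $\chi_j=\chi_j(B)\in[\frac1{5t},\frac3{5t}]$. At every other depth, $\W_k\le1$ and $\W_k$ does not depend on $B$.
\end{lemma}
\begin{proof}
Choose $\vartheta_j\in(0,\pi/2)$ with $\tan^2\vartheta_j=\phi_j/\mu_j$. On the coordinates $(2j-1,2j)$ let $b$ equal $\sqrt{\Delta_j}(\cos\vartheta_j,\sin\vartheta_j)$, and let $b$ vanish beyond coordinate $2t$. Let $U$ be the $d\times t$ matrix whose $j$th column is $(\sin\vartheta_j,-\cos\vartheta_j)$ on the same pair and zero elsewhere. Put $H=I+U(B-I)U\T$. Dividing $H$ by $1+\delta$ and $b$ by $\sqrt{1+\delta}$ gives the normalization in \eqref{eq:loss} and changes neither $e_k$ nor $z$, so we compute without it.

If $k$ is even or $k>2t$, then $U\T P_kb=0$, so $HP_kb=P_kb$ and $w_k=P_kb$. Hence $e_k=\bar e_k$ for even $k\le2t$, and $e_k=1/4$ for $k\ge2t$. This proves the last claim and the bound on $\Lambda$.

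Let $x$ have $x_{2j-1}=1$ and vanish on later coordinates, and let $y=U\T x$. Then $x\T Hx=|x|^2-|y|^2+y\T By$, with $y_j=\sin\vartheta_j$ and $y_i=0$ for $i>j$. For any prescribed $y_1,\dots,y_{j-1}$, the least value of $|x|^2-|y|^2$ is $\cos^2\vartheta_j$. So $\pi_{2j-1}(H)=\cos^2\vartheta_j+\pi_j(B)\sin^2\vartheta_j$, and \eqref{eq:chol} gives the first two formulas. Subtracting $\bar e_{2j-1}=v_j^2/n^2$ from the second and dividing by it gives the third, with
\[
\chi_j=\frac4{v_j}\cdot\frac{\phi_j}{(1+\phi_j)(\mu_j+\phi_j\pi_j(B))}.
\]
The first factor lies in $[1/t,2/t]$. The second lies in $[0.22,0.28]$, because $5/7\le\phi_j\le1$. \qed
\end{proof}

\begin{remark}
For $\mu_j=1$ and $B=I-\delta\one_i\one_i\T$, the unique best depth is $2i-1$, while the even depths have the same $W$-coefficients for every $i$. Comparing fully trained candidates on a grid therefore need not locate the optimum to within the spacing of the grid, which is the form of guarantee stated by \citet{dW}. This is why we measure error in the objective.
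\end{remark}

\section{An Approximation Algorithm for \lsose}\label{sec:alg}

The algorithm trains about $1/\theta$ candidates, chosen so that the error falls by a fraction of about $\theta$ from each to the next. It then estimates the remaining decrease at \emph{all} intermediate depths from the same $N$ random trials, with relative error about $\theta/\sqrt N$. Taking $N\approx1/\theta\approx\eps^{-2/3}$ balances the two costs. The difficulty is to make a single trial serve every depth at almost no cost.

\subsection{Surrogate Matrices}

For a random matrix $Z$, let
\[
\tn Z=\max\{\|\EE Z\T Z\|,\|\EE ZZ\T\|\}^{1/2}.
\]
Thus $\tn Z^2$ is the largest value of $\EE|Zv|^2$ or $\EE|Z\T v|^2$ over unit vectors $v$. This is a norm, and it equals $\|Z\|$ when $Z$ is deterministic.

\begin{definition}
A random matrix $Z$, determined by $H$ and a random seed, has \emph{cost} $q$ if, given the seed, each of $Zv$ and $Z\T v$ can be computed with $q$ queries for any $v$. It is a \emph{surrogate} for $F$ with \emph{deviation} $\sigma$ if $\EE Z=F$ and $\tn{Z-F}\le\sigma$.
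\end{definition}

Costs add under sums and products. We use three further facts.
\begin{enumerate}
\item[(S1)] $\|\EE Z\|\le\tn Z$ and $\tn{Z-\EE Z}\le\tn Z$.
\item[(S2)] Averaging $N$ independent copies divides the deviation by $\sqrt N$.
\item[(S3)] Let $Z_1,\dots,Z_j$ and the tuple $(C_0,\dots,C_j)$ be independent, with $\|C_i\|\le1$ always. Then $\tn{C_jZ_j\cdots C_1Z_1C_0}\le\prod_i\tn{Z_i}$.
\end{enumerate}
The first two follow by expanding the second moment. For the third, condition on the $C_i$ and remove one factor at a time.

Suppose that there are at most $2^h$ groups, with $h\ge1$, and add empty groups to make exactly $2^h$. For $0\le l\le h$, the \emph{dyadic intervals} of level $l$ divide $\{1,\dots,2^h\}$ into $2^l$ equal parts. Put $\gamma=3(h+1)^2$. One random diagonal matrix can then stand in for all the projections $P_k$.

\begin{lemma}\label{lem:mask}
There is a random pair $(D,\omega)$, called a \emph{mask}, with $D$ diagonal, $\|D\|\le1$, $|\omega_k|\le\gamma$ and $\EE[\omega_kD]=P_k$ for all $k$. Moreover, for fixed $u,v,k$ and $\beta>0$,
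\[
\Pr\big[\,|u\T Dv|<\beta|u\T P_kv|/\gamma\,\big]\le\beta .
\]
\end{lemma}
\begin{proof}
For each dyadic interval $J$, draw $g_J$ independently and uniformly from $[-1,1]$. Partition $\{1,\dots,k\}$ into a family $\mathcal J_k$ of at most $h+1$ dyadic intervals. Set
\[
D=\frac1{h+1}\sum_Jg_JP_J,\qquad\omega_k=3(h+1)\sum_{J\in\mathcal J_k}g_J.
\]
The first claims follow from $\EE g_J^2=1/3$. For the last, assume $u\T P_kv\ne0$. Some $g_J$ with $J\in\mathcal J_k$ has a coefficient of magnitude at least $|u\T P_kv|/(h+1)^2$ in $u\T Dv$. Given the other variables, the event confines $g_J$ to an interval of length at most $2\beta/3$. \qed
\end{proof}

The next theorem does the same for the inverses $R_k$. It is proved in Section~\ref{sec:precond}.

\begin{theorem}\label{thm:solver}
Suppose that there are at most $2^h$ groups, and let $p\ge1$ be an integer. Put $\Gamma=\exp(C\log(2\kappa)\log^2(\kappa\gamma))$ for a large enough absolute constant $C$. One can jointly sample matrices $\Phi_0,\dots,\Phi_{p-1}$, each of cost $O(p\Gamma)$, and known scalars $c_{k,j}\in[-1,1]$, such that $\hat R_k=\sum_{j<p}c_{k,j}\Phi_j$ satisfies
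\[
\|\EE\hat R_k-R_k\|\le4\kappa\,2^{-p}
\qquad\text{and}\qquad
\tn{\hat R_k}\le\sum_{j<p}\tn{\Phi_j}\le8\kappa\gamma
\qquad\text{for all }k.
\]
\end{theorem}

Since the $\Phi_j$ do not depend on $k$, computing $\hat R_kv$ for all $k$ takes $O(p^2\Gamma)$ queries in total.

\subsection{The Shortlist}

The cost in Theorem~\ref{thm:solver} grows slowly with the number of groups. To remove this dependence, we first discard most depths. For a set $K$ of depths containing $0$, write $k^-=\max\{a\in K:a\le k\}$.

\begin{lemma}\label{lem:short}
Let $0<\alpha\le1/10$, $\nu=\sqrt{\alpha/\Lambda}$ and $s=\lceil\kappa\log(2\kappa/\nu)\rceil$. With $s$ queries one can find a set $K\supseteq\{0,n\}$ of at most $2^h$ depths, where $h=O(s^2)$, such that with probability at least $9/10$,
\[
e_k\le e_{k^-}\le(1+\alpha)^2e_k\quad\text{for all }k.
\]
\end{lemma}
\begin{proof}
Put
\[
N_0=1+\Big\lfloor\frac{\log\Lambda}{\log(1+\alpha)}\Big\rfloor,\qquad
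\beta=\frac1{10sN_0},\qquad
\nu_i=\frac\nu{2s}\Big(\frac\beta{2\gamma}\Big)^i,\qquad
\tau=\frac{\nu_s}2 .
\]
Since $\log(s/\tau^2)=O(s^2+s\log h)$, some $h=O(s^2)$ satisfies $2^h\ge2+s/\tau^2$.

Start from $v_0=b$ and $K_{-1}=\{0,n\}$. For $i=0,\dots,s-1$, form $K_i$ from $K_{i-1}$ by adding, for each integer $l\ge1$, the least $k$ with $|P_kv_i|^2\ge l\tau^2$, if there is one. Then draw a fresh mask $D_i$ for the coarser groups delimited by $K_i$, and set $v_{i+1}=MD_iv_i$. Return $K=K_{s-1}$. As $|v_i|\le1$, each round adds at most $\tau^{-2}$ depths, so $|K|\le2^h$. By construction, for every $k$,
\begin{equation}\label{eq:quantile}
|(P_k-P_{k_i})v_i|<\tau,\qquad\text{where }k_i=\max\{a\in K_i:a\le k\}.
\end{equation}

Fix $k$. We claim that $e_{k^-}\le(1+\alpha)e_k$ with probability at least $1-s\beta$. Let $a$ be the largest depth with $e_a>(1+\alpha)e_k$; if there is none, the claim is trivial. Put $P=P_k-P_a$. Lemma~\ref{lem:basic}(i) gives $e_a\le f(P_aw_k)\le e_k+|Pw_k|^2$, so $|Pw_k|>\nu$. By Lemma~\ref{lem:basic}(iii), there are $j<s$ and a unit vector $u=Pu$ with $|u\T(MP_k)^jb|\ge\nu_0$. Neither depends on the masks.

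Let $y_i=u\T(MP_k)^{j-i}v_i$ for $0\le i\le j$, so that $|y_0|\ge\nu_0$. For $i<j$, let $u_i\T=u\T(MP_k)^{j-i-1}M$. Then $|u_i|\le1$, $y_i=u_i\T P_kv_i$ and $y_{i+1}=u_i\T D_iv_i$. If $|y_i|\ge\nu_i$, then \eqref{eq:quantile} gives $|u_i\T P_{k_i}v_i|\ge\nu_i/2$. Lemma~\ref{lem:mask} then gives $|y_{i+1}|\ge\nu_{i+1}$, except with conditional probability $\beta$. So with probability at least $1-s\beta$ we have $|Pv_j|\ge|y_j|>\tau$. By \eqref{eq:quantile} this forces $k_j>a$, which proves the claim.

For $0\le l<N_0$, let $k(l)$ be the least depth with error at most $(1+\alpha)^{-l}$, when one exists. With probability at least $9/10$, the claim holds for all these depths. Given any $k$, choose $l$ with $(1+\alpha)^{-l-1}<e_k\le(1+\alpha)^{-l}$. Then $k(l)\le k$, and $e_{k^-}\le e_{k(l)^-}\le(1+\alpha)^{1-l}\le(1+\alpha)^2e_k$. \qed
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg:main} uses $\alpha=\eps/10$, the value of $h$ from Lemma~\ref{lem:short}, and
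\[
\theta=\frac{\alpha^{2/3}}{10\kappa},\qquad
\zeta=\frac\alpha{100\kappa\Lambda},\qquad
p=\Big\lceil\log_2\frac1\zeta\Big\rceil,\qquad
N=\lceil16\gamma^2\alpha^{-2/3}\rceil,\qquad
N'=6h+19 .
\]

\begin{algorithm}[ht]
\caption{Extraction from shared random trials.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute the shortlist $K$. Merge the groups between its elements, and relabel these elements $0,\dots,m$.
\STATE $a\gets0$
\WHILE{$a\le m$}
\STATE Use Lemma~\ref{lem:basic}(iii) to find $\tilde w_a=P_a\tilde w_a$ with $|\tilde w_a-w_a|\le\zeta$. Set $\tilde e_a=f(\tilde w_a)$.
\STATE Let $a'\in[a,m]$ be largest such that $r_a=(P_{a'}-P_a)(b-H\tilde w_a)$ has $|r_a|^2\le\theta\tilde e_a$.
\STATE Record the \emph{cell} $[a,a']$ and the vector $r_a$. Set $a\gets a'+1$.
\ENDWHILE
\FOR{each of $NN'$ independent trials}
\STATE Draw a uniform sign $\xi_a$ for each cell, and set $g=\sum_{a:\,r_a\ne0}\xi_ar_a/|r_a|$.
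\STATE Independently sample $(\Phi_j)$ and $(c_{k,j})$ from Theorem~\ref{thm:solver}. Compute $\Phi_0g,\dots,\Phi_{p-1}g$.
\STATE For each cell $[a,a']$ and each $k$ in it, record $V_k=\xi_a|r_a|\,r_a\T\hat R_kg$.
\ENDFOR
\STATE Split the trials into $N'$ batches of size $N$. For $k\in[a,a']$, set $\hat e_k=\tilde e_a-(\text{median of the batch means of }V_k)$.
\STATE Restore the original labels, and set $\hat e_k=\hat e_{k^-}$ for $k\notin K$.
\RETURN $(\hat e_k)$, and a depth that maximizes the $W$-coefficient computed from $(\hat e_k)$.
\end{algorithmic}
\end{algorithm}

\section{Analysis}\label{sec:analysis}

We first prove Theorem~\ref{thm:solver}. We then bound the cost and the error of Algorithm~\ref{alg:main}, and finish with \chol.

\subsection{Triangular Preconditioning}\label{sec:precond}

One could replace each $P_k$ in the series $R_k=\sum_jP_k(MP_k)^j$ by an independent mask. The bound on the $j$th term is then $\gamma^{j+1}\|M\|^j$, which is summable only if $\|M\|<1/\gamma$. By Lemma~\ref{lem:basic}(iv), we may first replace $H$ by $XHX\T$ for a lower triangular $X$. We therefore seek an $X$ that brings $H$ within $1/(4\gamma)$ of the identity. At this low accuracy a series can be cut after $O(\log\gamma)$ terms, and the growth $\gamma^j$ is affordable.

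\begin{lemma}\label{lem:step}
Let $F$ be symmetric with $\|I-F\|\le1/2$, and suppose it has a surrogate of cost $q$ and deviation $1/2$. Then there is a lower triangular $T$ with $\|T\|\le2$ and $\|TFT\T-I\|\le1/(4\gamma)$ that has a surrogate of cost $q\exp(O(\log^2\gamma))$ and deviation $1$.
\end{lemma}
\begin{proof}
In this proof $R_k$ means $R_k(F)$. Let $E=I-F$. It has a surrogate $\hat E$ of cost $q$ with $\tn{\hat E}\le1$. Define
\[
Y_k=E+ER_kE=\sum_{j\ge0}(EP_k)^jE .
\]

\paragraph{Step 1: disjoint pieces can be sampled together.}
Consider a matrix
\begin{equation}\label{eq:pieces}
Z=\sum_aP_{J_a}Y_{k_a}P_{I_a},
\end{equation}
where the sets $J_a$ are pairwise disjoint, the sets $I_a$ are pairwise disjoint, and the $k_a$ are arbitrary. Take independent uniform signs $\xi_a$, masks $(D_i,\omega^{(i)})$ and copies $\hat E_i$. Set
\[
Z_j=\Big(\sum_a\xi_a\,\omega^{(1)}_{k_a}\cdots\omega^{(j)}_{k_a}P_{J_a}\Big)\,
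\hat E_jD_j\cdots\hat E_1D_1\hat E_0\,\Big(\sum_a\xi_aP_{I_a}\Big).
\]
Then $\EE Z_j=\sum_aP_{J_a}(EP_{k_a})^jEP_{I_a}$, and $\tn{Z_j}\le\gamma^j$ by (S3). The summands of $\EE Z_j$ occupy disjoint rows and disjoint columns, so $\|\EE Z_j\|\le2^{-j-1}$.

Given $\eta\in(0,1/2]$, let $j_0=\lceil\log_2(2/\eta)\rceil$, and let $\hat Z$ be the average of $\lceil4\gamma^{2j_0}/\eta^2\rceil$ independent copies of $\sum_{j<j_0}Z_j$. Its bias and its deviation are each at most $\eta/2$, so $\tn{\hat Z-Z}\le\eta$. Its cost is $q\exp(O(\log\gamma\log(1/\eta)))$, and its mean is supported on the blocks $J_a\times I_a$.

\paragraph{Step 2: elimination in $h+1$ rounds.}
For $0\le l\le h$, let
\[
U_l=\sum_{J=(a,k]\text{ of level }l}P_J(I-FR_a).
\]
Then $U_0=I$. The rows of $U_l$ in $J=(a,k]$ are supported on the first $k$ groups, and $(I-FR_a)FP_a=0$. Hence $U_lFU_l\T$ is block diagonal, with blocks
\[
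S_J=P_J(F-FR_aF)P_J=P_J-P_JY_aP_J .
\]
Each $S_J$ is a Schur complement in a principal submatrix of $F$, so its eigenvalues on the range of $P_J$ lie in $[1/2,3/2]$.

For $l<h$, split each interval $J=(a,k]$ of level $l$ into its halves $J'=(a,c]$ and $J''=(c,k]$. Put
\[
T_l=I+\sum_JP_{J''}Y_cP_{J'} .
\]
We claim that $U_{l+1}=T_lU_l$. The rows in $J'$ agree. For the rows in $J''$, the identities $Y_cP_c=ER_c$ and $P_{J''}R_c=0$ give $P_{J''}Y_cP_{J'}=-P_{J''}FR_cP_{J'}$. Moreover $P_a(I-FR_a)=0$ and $R_cFR_a=R_a$, so $R_cP_{J'}(I-FR_a)=R_c-R_a$. Therefore
\[
P_{J''}T_lU_l=P_{J''}(I-FR_a)-P_{J''}F(R_c-R_a)=P_{J''}(I-FR_c),
\]
as claimed.

At the last level, $U_hFU_h\T=I-Z$, where $Z=\sum_kP_{\{k\}}Y_{k-1}P_{\{k\}}$ and $\|Z\|\le1/2$. Put $T_h=(I-Z)^{-1/2}$ and $U_{h+1}=T_hU_h$, so that $U_{h+1}FU_{h+1}\T=I$. For every $l\le h+1$, the singular values of $U_lF^{1/2}$ lie in $[\sqrt{1/2},\sqrt{3/2}]$. Thus every run of consecutive factors is bounded, however long it is:
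\begin{equation}\label{eq:runs}
\|T_{l'-1}\cdots T_l\|=\|U_{l'}U_l^{-1}\|\le\sqrt3<2\qquad(0\le l\le l'\le h+1).
\end{equation}

\paragraph{Step 3: sampling the product.}
Let $\eta=1/(200(h+1)\gamma)$. We construct independent $\hat T_0,\dots,\hat T_h$, with lower triangular means, such that $\tn{\hat T_l-T_l}\le\eta$. For $l<h$, the matrix $T_l-I$ has the form \eqref{eq:pieces}, and Step~1 applies.

For $l=h$, write $T_h=\sum_j\binom{2j}j4^{-j}Z^j$, where $Z$ has the form \eqref{eq:pieces}. Keep the terms with $j<j_1=\lceil\log_2(4/\eta)\rceil$. Replace each occurrence of $Z$ by an independent $\hat Z$ from Step~1 with accuracy $\eta'=\eta/(2j_1^2)$. Since $\tn{\hat Z}\le1$, telescoping bounds the error in the $j$th term by $j\eta'$. The total error is at most $j_1^2\eta'+2^{1-j_1}\le\eta$, and the mean is block diagonal.

The product $\hat T=\hat T_h\cdots\hat T_0$ has cost $q\exp(O(\log^2\gamma))$, and its mean $T$ is lower triangular. Expand it using $\hat T_l=T_l+(\hat T_l-T_l)$. A term with $i$ error factors contains at most $i+1$ runs of exact factors. By \eqref{eq:runs} and (S3),
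\[
\tn{\hat T-U_{h+1}}\le\sum_{i\ge1}\binom{h+1}i\eta^i2^{i+1}
=2\big((1+2\eta)^{h+1}-1\big)\le8(h+1)\eta=\frac1{25\gamma}.
\]
By (S1), the same bound holds for $\tn{\hat T-T}$ and $\|T-U_{h+1}\|$. In particular $\|T\|\le2$. Finally, $TF^{1/2}$ is within $2/(25\gamma)$ of the orthogonal matrix $U_{h+1}F^{1/2}$, so $\|TFT\T-I\|\le1/(5\gamma)$. \qed
\end{proof}

\begin{lemma}\label{lem:precond}
Let $\sigma_0=1/(16\gamma\sqrt\kappa)$. There is a lower triangular $X$ with $\|XHX\T-I\|\le1/(4\gamma)$ that has a surrogate $\hat X$ of cost $\Gamma$ and deviation $\sigma_0$. Moreover $\|X\|^2\le2\kappa$, and for an independent copy $\hat X'$, the surrogate $\hat XH\hat X'^{\top}$ has deviation $1/(4\gamma)$.
\end{lemma}
\begin{proof}
Let $j^*=1+\lceil\log_{4/3}(3\kappa)\rceil$. Put $H_j=H+(3/4)^j(I-H)$ for $j<j^*$, and $H_{j^*}=H$. Then $H_0=I$ and $\frac34H_j\preceq H_{j+1}\preceq H_j$. Starting from $X_0=I$, we construct lower triangular $X_j$ with $\|X_jH_jX_j\T-I\|\le1/(4\gamma)$, and surrogates $\hat X_j$ of deviation $\sigma_0$ and cost $q_j$.

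Since $H_j\succeq I/\kappa$, any such $X_j$ has $\|X_j\|^2\le2\kappa$. So for deterministic $H'$ with $\|H'\|\le1$, the surrogate $\hat X_jH'\hat X_j'^{\top}$ has deviation at most $2\sigma_0\sqrt{2\kappa}+\sigma_0^2\le1/(4\gamma)$.

The matrix $F=X_jH_{j+1}X_j\T$ has its spectrum in $[9/16,5/4]$, and we have just given it a surrogate of cost $2q_j+1$. Take $T$ from Lemma~\ref{lem:step}, and put $X_{j+1}=TX_j$. For independent factors, $\tn{\hat T\hat X_j}\le6\sqrt\kappa$, so averaging $O(\kappa^2\gamma^2)$ copies restores the deviation $\sigma_0$. Thus $q_0=0$ and $q_{j+1}\le(2q_j+1)\kappa^2\exp(O(\log^2\gamma))$. As $j^*=O(\log(2\kappa))$, the matrix $X=X_{j^*}$ has all the stated properties. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:solver}]
Take $X$ from Lemma~\ref{lem:precond}; it is invertible because $XHX\T\succ0$. The matrix $E=I-XHX\T$ has a surrogate $\hat E$ of cost $2\Gamma+1$ with $\tn{\hat E}\le1/(2\gamma)$. With all copies and masks independent, set
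\[
\Phi_j=\gamma^{j+1}\hat X\T D_j\hat E_jD_{j-1}\cdots\hat E_1D_0\hat X',
\qquad c_{k,j}=\prod_{i=0}^j\frac{\omega^{(i)}_k}\gamma .
\]
Since $\tn{\hat X}\le2\sqrt\kappa$, (S3) gives $\tn{\Phi_j}\le4\kappa\gamma2^{-j}$. Multiplying by a scalar in $[-1,1]$, even a dependent one, cannot increase $\tn\cdot$. This proves the norm bounds. Also $\EE[c_{k,j}\Phi_j]=X\T P_k(EP_k)^jX$. By Lemma~\ref{lem:basic}(iv), these means sum to $R_k$ over all $j\ge0$. The terms with $j\ge p$ have total norm at most $2\kappa\cdot2^{1-p}$. \qed
\end{proof}

\subsection{Query Complexity}

\begin{lemma}\label{lem:cells}
Algorithm~\ref{alg:main} creates at most $1+4\theta^{-1}\log\Lambda$ cells. For each $k$ in a cell $[a,a']$, we have $e_k\ge(1-3\kappa\theta)e_a$ and $|r_a|^2\le2\theta e_k$.
\end{lemma}
\begin{proof}
The parameters satisfy $\zeta^2\le\theta/(4\Lambda)\le\theta e_a/4$. By Lemma~\ref{lem:basic}(i), $e_a\le\tilde e_a\le e_a+\zeta^2\le1.1e_a$. The computed residual $b-H\tilde w_a$ is within $\zeta$ of $\rho=b-Hw_a$. Hence
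\[
|(P_{a'}-P_a)\rho|^2\le(\sqrt{1.1}+1/2)^2\theta e_a\le3\theta e_a .
\]
Lemma~\ref{lem:basic}(ii) gives $e_k\ge(1-3\kappa\theta)e_a\ge0.7e_a$, and so $|r_a|^2\le1.1\theta e_a\le2\theta e_k$. If $a'<m$, the maximality of $a'$ gives
\[
e_a-e_{a'+1}\ge|(P_{a'+1}-P_a)\rho|^2\ge\big(\sqrt{\theta e_a}-\zeta\big)^2\ge\theta e_a/4 .
\]
All errors lie in $[1/\Lambda,1]$, which bounds the number of cells. \qed
\end{proof}

\begin{theorem}\label{thm:cost}
The number of queries made by Algorithm~\ref{alg:main} is at most the bound in \eqref{eq:main}.
\end{theorem}
\begin{proof}
The shortlist takes $s$ queries, each cell takes $O(\kappa\log(\kappa/\zeta))$, and the trials take $O(NN'p^2\Gamma)$. The quantities $s,h,\gamma,p,N'$ and $\kappa\log(\kappa/\zeta)$ are all $Q^{O(1)}$. Both $N$ and the number of cells are at most $\eps^{-2/3}Q^{O(1)}$. Finally, $\Gamma=\exp(O(\log(2\kappa)\log^2Q))$. \qed
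\end{proof}

\subsection{Error Bounds}

\begin{theorem}\label{thm:error}
With probability at least $4/5$, Algorithm~\ref{alg:main} satisfies $|\hat e_k-e_k|\le\eps e_k/2$ for every depth $k$. It therefore solves \curve{} and \lsose.
\end{theorem}
\begin{proof}
Condition on the shortlist, and fix $k$ in a cell $[a,a']$. Averaging over the signs gives $\EE V_k=r_a\T(\EE\hat R_k)r_a$. Let $r=(P_{a'}-P_a)(b-Hw_a)$. Then $e_k=e_a-r\T R_kr$ and $|r-r_a|\le\zeta$, and both vectors have norm at most $1$. By Theorem~\ref{thm:solver},
\[
|\tilde e_a-\EE V_k-e_k|\le\zeta^2+4\kappa2^{-p}+2\kappa\zeta\le7\kappa\zeta\le\alpha e_k .
\]
The vectors $r_c/|r_c|$ that make up $g$ have disjoint supports, so they are orthonormal. Bessel's inequality and Lemma~\ref{lem:cells} give
\[
\EE V_k^2=|r_a|^2\,\EE\sum_c\Big(r_a\T\hat R_k\frac{r_c}{|r_c|}\Big)^2
\le|r_a|^2\,\EE|\hat R_k\T r_a|^2
\le(8\kappa\gamma)^2|r_a|^4\le4\gamma^2\alpha^{4/3}e_k^2 .
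\]
By Chebyshev's inequality, a batch mean differs from $\EE V_k$ by more than $\alpha e_k$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\exp(-N'/8)\le2^{-h}/10$. So with probability at least $9/10$, we have $|\hat e_k-e_k|\le2\alpha e_k$ for all $k\in K$. If the event of Lemma~\ref{lem:short} also holds, then every original depth satisfies
\[
(1-2\alpha)e_k\le\hat e_k\le(1+2\alpha)(1+\alpha)^2e_k\le(1+5\alpha)e_k .
\]
Since $5\alpha=\eps/2$, the theorem follows. \qed
\end{proof}

\begin{corollary}
Fix $\kappa>1$ and $\Lambda\ge4$. In the worst case over $n$ and $d$, both \lsose{} and \curve{} have randomized query complexity $\eps^{-2/3+o(1)}$ and deterministic query complexity $\eps^{-1+o(1)}$.
\end{corollary}
\begin{proof}
After Theorems~\ref{thm:lower}, \ref{thm:cost} and~\ref{thm:error}, only the deterministic upper bound remains. Run the first loop of Algorithm~\ref{alg:main} on all depths with $\theta=\alpha/(10\kappa)$, and report $\tilde e_a$ throughout the cell $[a,a']$. The proof of Lemma~\ref{lem:cells} applies unchanged and gives $e_k\le\tilde e_a\le(1+\alpha)e_k$. This takes $O(\eps^{-1}\log(1/\eps))$ queries. \qed
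\end{proof}

\subsection{Cholesky Solves}

\begin{theorem}\label{thm:chol}
There is a randomized algorithm for \chol{} that makes at most
\[
\min\Big\{d,\ \eta^{-2}\exp\!\big(O(\log(2\kappa)\log^2(\kappa\log(8d)))\big)\Big\}
\]
queries.
\end{theorem}
\begin{proof}
With $d$ queries we can read all of $H$, so assume $\eta^{-2}<d$. Let each group be one coordinate, so that $h=O(\log d)$. By \eqref{eq:chol}, $z_k=y_k/\sqrt{x_k}$, where $y_k=(R_kb)_k$ and $x_k=(R_k)_{kk}\in[1,\kappa]$.

In one trial, sample from Theorem~\ref{thm:solver}, draw an independent uniform sign vector $g$, and record $(\hat R_kb)_k$ and $g_k(\hat R_kg)_k$ for all $k$. The first list, as a vector, equals $\sum_j\operatorname{diag}(c_{1,j},\dots,c_{d,j})\Phi_jb$. Its root mean square norm is therefore at most $8\kappa\gamma|b|$. Each entry of the second list has mean $(\EE\hat R_k)_{kk}$ and second moment $\EE|\hat R_k\T\one_k|^2\le(8\kappa\gamma)^2$.

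Put $\eta_0=\eta/(10\sqrt\kappa)$, and take the least $p$ with $4\kappa\sqrt d\,2^{-p}\le\eta_0$. Averaging $\lceil(8\kappa\gamma/\eta_0)^2\rceil$ trials gives $\hat y$ and $\hat x$ with
\[
\EE|\hat y-y|^2\le2\eta_0^2|b|^2,\qquad\EE(\hat x_k-x_k)^2\le2\eta_0^2 .
\]
Output $\hat z_k=\hat y_k/\sqrt{\max\{\hat x_k,1\}}$. The function $\max\{x,1\}^{-1/2}$ is $1$-Lipschitz and at most $1$. Since $|b|\le|z|$ and $|y|^2\le\kappa|z|^2$,
\[
\EE|\hat z-z|^2\le2\,\EE|\hat y-y|^2+2\sum_ky_k^2\,\EE(\hat x_k-x_k)^2\le0.08\,\eta^2|z|^2 .
\]
Markov's inequality gives the success probability. Each trial takes $O(p^2\Gamma)$ queries, with $p=O(\log(\kappa d))$, which gives the stated cost. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For nested least squares models, a suitable grid is optimal among deterministic methods up to a logarithmic factor. Sharing random queries among the candidates lowers the exponent of $1/\eps$ from $1$ to $2/3$, and no algorithm lowers it further. The lower bounds also hold for every class of smooth, strongly convex losses that contains these quadratics.

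The gain is asymptotic. The factor $\Gamma$ is large, and we do not claim that Algorithm~\ref{alg:main} beats a grid at practical accuracies. We do not know whether this factor can be made polynomial in $\kappa$ and $\log(1/\eps)$, or whether the logarithm in Theorem~\ref{thm:lower}(a) can be removed. Our upper bound uses both that the loss is quadratic and that the candidates form a chain. It makes no claim about trainable features, or about search spaces in which depth and width vary independently.

\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the instances of Lemma~\ref{lem:family} with $t$ large, and let the algorithm query $B$ directly. All the bounds we claim are at most $t/4$, so suppose it makes $q\le t/4$ queries. We may assume that it makes exactly $q$ and that they are orthonormal. If $B\notin\cB$, we stop it after $q$ queries and allow any output. Let $\Pi$ be the projection onto the orthogonal complement of the queries. Then
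\begin{equation}\label{eq:trace}
\sum_j(1-\Pi_{jj})=q,\qquad\text{so at least $t/2$ indices $j$ have }\Pi_{jj}\ge1/2 .
\end{equation}

For $B\in\cB$, the minimizer in the definition of $\pi_j(B)$ is $y=\one_j+y'$, where $y'=-B_{<j,<j}^{-1}B_{<j,j}$ is supported on the first $j-1$ coordinates. Differentiating the Schur complement gives
\begin{equation}\label{eq:deriv}
\frac{d}{dx}\pi_j(B+xZ)\Big|_{x=0}=y\T Zy,\qquad|y'|\le\frac\delta{1-\delta}\le\frac19 .
\end{equation}
We also need a consequence of \eqref{eq:odd} and $\Delta_j\ge1/(2t)$. As functions of $\pi_j\in[1-\delta,1+\delta]$, both $e_{2j-1}$ and $z_{2j-1}$ are monotone, and for an absolute constant $c>0$,
\begin{equation}\label{eq:slopes}
\Big|\frac{de_{2j-1}}{d\pi_j}\Big|\ge\frac ct,\qquad\Big|\frac{dz_{2j-1}}{d\pi_j}\Big|\ge\frac c{\sqrt t}.
\end{equation}
Note that $|z|^2=1-e_n\le1$.

Let $G$ be a standard Gaussian vector in the space of symmetric $t\times t$ matrices with the Frobenius inner product, and put $\sigma=\delta/(6\sqrt t)$. We use two standard facts \citep{DS}. First, a function of $G$ with Lipschitz constant $\ell$ differs from its mean by more than $x$ with probability at most $2\exp(-x^2/(2\ell^2))$. Second, a $t\times t$ matrix $Z$ of independent standard Gaussians has $\|Z\|\le3\sqrt t$ with probability at least $1-\exp(-t/2)$. Since $G$ is distributed as $(Z+Z\T)/2$, we have $\|\sigma G\|\le\delta/2$ with at least this probability.

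The next lemma is the usual conditioning argument for Gaussian matrices; compare \citet{SER}.

\begin{lemma}\label{lem:gauss}
Run a deterministic algorithm on $B=B_0+\sigma G$, and let $\mathbb P_{B_0}$ be the law of its transcript. The transcript determines $B-\Pi B\Pi$. Given the transcript, $\Pi B\Pi$ is distributed as $\Pi(B_0+\sigma G')\Pi$ for a fresh copy $G'$ of $G$. For every symmetric $Z$,
\[
\operatorname{KL}(\mathbb P_{B_0}\,\|\,\mathbb P_{B_0+Z})=\frac1{2\sigma^2}\,\EE_{B_0}\|Z-\Pi Z\Pi\|_F^2 .
\]
\end{lemma}
\begin{proof}
Let $\mathcal S_i$ be the space of symmetric matrices that annihilate the first $i$ queries. Given the earlier answers, the $i$th query is fixed, and its answer is equivalent to the orthogonal projection of $B$ onto $\mathcal S_{i-1}\cap\mathcal S_i^\perp$. Orthogonal components of an isotropic Gaussian are independent. By induction, the component of $B$ in $\mathcal S_i$ therefore remains Gaussian, with variance $\sigma^2$ and mean the projection of $B_0$. The conditional divergence at step $i$ is the squared norm of the projection of $Z$ onto $\mathcal S_{i-1}\cap\mathcal S_i^\perp$, divided by $2\sigma^2$. The chain rule sums these terms, and the projection onto $\mathcal S_q$ is $Z\mapsto\Pi Z\Pi$. \qed
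\end{proof}

\paragraph{Part (a).}
By \eqref{eq:deriv}, $\pi_j$ is $2$-Lipschitz in the Frobenius norm on the convex set $\cB$. Extend it to all symmetric matrices by composing with the nearest-point projection onto $\cB$. Apply Lemma~\ref{lem:family} with $\mu_j=\EE\,\pi_j(I+\sigma G)$. Put $\lambda=80\sigma\sqrt{\log t}$, which is at most $\delta/2$ for large $t$. With probability at least $1-2/t-\exp(-t/2)\ge0.9$,
\begin{equation}\label{eq:good}
\|\sigma G\|\le\delta/2\qquad\text{and}\qquad|\pi_j(I+\sigma G)-\mu_j|\le\lambda/20\ \text{ for all }j .
\end{equation}

Draw $i$ uniformly from $\{1,\dots,t\}$, and let $B=I+\sigma G-\lambda\one_i\one_i\T$. Under \eqref{eq:good}, the segment from $I+\sigma G$ to $B$ lies in $\cB$. By \eqref{eq:deriv}, moving along it lowers $\pi_i$ by exactly $\lambda$, and every other pivot by at most $\lambda/81$. Lemma~\ref{lem:family} now gives
\[
\W_{2i-1}\ge\frac1{1-0.19\lambda/t},\qquad\W_k\le\frac1{1-0.04\lambda/t}\quad(k\ne2i-1).
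\]
So $\W_k\le(1-0.15\lambda/t)\W_{2i-1}$ for $k\ne2i-1$. If $\eps\le\lambda/(10t)$, the only correct output is $2i-1$. The algorithm must then produce it with probability at least $0.9\cdot2/3=0.6$, and we fix its coins so that this remains true.

Let $\mathbb P_i$ be the law of the transcript for a given $i$, and $\mathbb P_0$ its law for $B=I+\sigma G$. Under $\mathbb P_0$, the probability of the output $2i-1$, averaged over $i$, is at most $1/t\le0.1$. So the average total variation distance between $\mathbb P_0$ and $\mathbb P_i$ is at least $1/2$. Pinsker's and Jensen's inequalities, Lemma~\ref{lem:gauss} and \eqref{eq:trace} give
\[
\frac12\le\frac1t\sum_i\operatorname{KL}(\mathbb P_0\|\mathbb P_i)
=\frac{\lambda^2}{2\sigma^2t}\,\EE_0\sum_i(1-\Pi_{ii}^2)
\le\frac{\lambda^2q}{\sigma^2t}=\frac{6400\,q\log t}t .
\]
Hence $q=\Omega(t/\log t)$. The condition on $\eps$ reads $\eps\le\frac43\delta\,t^{-3/2}\sqrt{\log t}$. It allows $t=\Theta(\eps^{-2/3}\log^{1/3}(1/\eps))$, which proves (a).

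\paragraph{Part (b).}
Take $\mu_j=1$ and $B=I+\sigma G$. Fix the coins, and let $\hat\pi_1,\dots,\hat\pi_t$ be any functions of the transcript. We claim that
\begin{equation}\label{eq:anti}
\Pr\big[B\in\cB,\text{ and }|\hat\pi_j-\pi_j(B)|>\sigma/32\text{ for fewer than $t/4$ indices }j\big]\le1/4 .
\end{equation}
Condition on the transcript, take $j$ with $\Pi_{jj}\ge1/2$, and let $u=\Pi\one_j/|\Pi\one_j|$. Condition also on the component of $B$ orthogonal to $uu\T$. By Lemma~\ref{lem:gauss}, the remaining coordinate $x=u\T Bu$ is Gaussian with variance $\sigma^2$. The values of $x$ for which $B\in\cB$ form an interval. On this interval, \eqref{eq:deriv} gives
\[
\frac{d\pi_j}{dx}=(u\T y)^2\ge\Big(\frac1{\sqrt2}-\frac19\Big)^2\ge\frac14 .
\]
So the event that $B\in\cB$ and $|\hat\pi_j-\pi_j(B)|\le\sigma/32$ confines $x$ to an interval of length $\sigma/4$, and has probability at most $1/8$. By Markov's inequality, this event holds for at least half of the indices with $\Pi_{jj}\ge1/2$ with probability at most $1/4$. Together with \eqref{eq:trace}, this proves \eqref{eq:anti}.

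Given an estimate of $e_{2j-1}$ or of $z_{2j-1}$, clip it to the range of that function of $\pi_j$, and invert to obtain $\hat\pi_j$. By \eqref{eq:slopes}, a solution of \curve{} gives $|\hat\pi_j-\pi_j|\le\eps t/c$ for all $j$. A solution of \chol{} gives $\sum_j(\hat\pi_j-\pi_j)^2\le\eta^2t/c^2$. If $\eps\le c\sigma/(32t)$, respectively $\eta\le c\sigma/64$, then success on $B\in\cB$ implies the event in \eqref{eq:anti}. Averaged over the coins, that event would have probability at least $\frac23(1-\exp(-t/2))>1/4$, a contradiction. So more than $t/4$ queries are needed.

The first condition allows $t=\Theta(\eps^{-2/3})$. The second allows $t=\Theta(\min\{d,\eta^{-2}\})$ with $4t\le d$. In the latter case we reach dimension $d$ by padding $H$ with an identity block and $b$ with zeros.

\paragraph{Part (c).}
Take $\mu_j=1$, and answer every query as if $B=I$.

For \lsose, if the output is $2j-1$ with $j\le t$, let $\Pi'$ project onto the orthogonal complement of the queries and of $\one_j$. Otherwise let $\Pi'=\Pi$. The matrix $B=I-\delta\Pi'$ lies in $\cB$ and agrees with all the answers. The output has $W$-coefficient at most $1$: in the first case row $j$ of $B$ is that of the identity, so $\pi_j(B)=1$, and in the second case Lemma~\ref{lem:family} applies directly. Since $\Pi'$ has rank at least $t/2$, some $i$ has $\Pi'_{ii}\ge1/2$. Then $\pi_i(B)\le B_{ii}\le1-\delta/2$, so $1/\W_{2i-1}\le1-\delta/(10t)$. The output is therefore wrong whenever $t<\delta/(10\eps)$. This gives $\Omega(1/\eps)$ for \lsose, and hence for \curve.

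For \chol, take $t=\lfloor d/4\rfloor$ and pad as above. The matrices $I$ and $I-\delta\Pi$ give the same answers. By \eqref{eq:trace}, at least $t/2$ of their pivots differ by at least $\delta/2$. By \eqref{eq:slopes}, the two vectors $z$ are at distance at least $c\delta/\sqrt8$. Both have norm at most $1$, so for $\eta<c\delta/6$ no output is correct for both. \qed

\end{document}
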